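# The total cost of Byzantine workers in distributed learning under changing constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Ding, Wei, Yu, and Jovanović solve a smooth convex learning problem with constraints to accuracy $\tilde O(1/T+1/\sqrt{mT}+\alpha/\sqrt T)$ when an $\alpha$-fraction of $m$ workers is Byzantine. We determine how often the last term must be paid when the same workers serve many sets of constraints. We assume bounded gradient noise, one broadcast query per round, and a fixed Byzantine minority. Let run $j$ have $n_j$ rounds and target accuracy $\epsilon_j$. Against any algorithm, there is an instance on which the Byzantine workers defeat all runs in a prescribed set $S$, provided that $\sum_{j\in S}n_j\epsilon_j^2\lesssim\alpha^2$ up to logarithms. For targets above the fault-free rate and $\alpha$ bounded away from $1/2$, an exponential-time algorithm shows that this threshold is sharp up to logarithms. We also determine, up to logarithms, the number of rounds needed to reach a small accuracy $\epsilon$ on all but a small fraction of the right-hand sides of a fixed number of constraints. This last result assumes bounded multipliers, $\alpha\le1/3$, and $m\le\epsilon^{-3/2}$.**

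## I. Introduction

A master machine wishes to solve the convex program

$$\begin{aligned}\underset{w\in\mathcal W}{\text{minimize}}\quad&F(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)]\\ \text{subject to}\quad&g(w)\le0,\end{aligned}\tag{1}$$

where $g=(g_1,\dots,g_k)$. It knows $\mathcal W$ and $g$, and it learns about $F$ from stochastic gradients sent by $m$ workers. Up to $\alpha m$ of them are Byzantine and may send anything. Ding, Wei, Yu, and Jovanović [1] bound the optimality gap and the constraint violation after $T$ rounds by $\tilde O(1/T+1/\sqrt{mT}+\alpha/\sqrt T)$. For one problem and one horizon, the last term is unavoidable [2].

In this architecture the workers never use $g$. The master can therefore revise a budget or a safety limit and solve (1) again with the same workers. Applying [1] to each run of length $n$ charges $\alpha/\sqrt n$ every time. The known lower bound justifies only one such charge, and an attack leaves evidence that later runs could use. We ask how far the guarantee can then be improved.

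*Our contribution:* Let run $j$ have length $n_j$ and target accuracy $\epsilon_j$, and let $T$ be the total number of rounds. Under the assumptions of Section II, we prove the following.

- **Lower bound.** Byzantine workers can make any algorithm miss all targets in any prescribed set $S$ with $\sum_{j\in S}n_j\epsilon_j^2\le c\alpha^2/\log^2(mT)$. One linear constraint per run suffices (Theorem 5).
- **Sharpness.** If the targets exceed the fault-free rate, an exponential-time algorithm keeps this sum, taken over the missed runs, at $O(\alpha^2\log(e/\alpha)/(1-2\alpha))$ (Theorem 6). With fixed constraints, it removes the term $\alpha/\sqrt T$ at all but finitely many horizons (Corollary 7).
- **Constraints known in advance.** Suppose that only the right-hand side of $g(w)\le b$ varies, over a box of side $\rho$, and let $N=(\rho/\epsilon)^{k/2}$. Accuracy $\epsilon$ on all but a fraction $\gamma\le1/10$ of the box takes
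$$\tilde\Theta\Big(\frac N{m\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\min\Big\{N,\frac1\gamma\Big\}\Big)$$
rounds. Here $k$ is fixed, multipliers are bounded, $\epsilon$ is small, $\alpha\le1/3$, and $m\le\epsilon^{-3/2}$ (Theorem 8).

For example, take $J$ runs of length $n$ with $\alpha\le 1/3$. On 99% of the runs, the term $\alpha/\sqrt n$ improves to $\alpha/\sqrt{nJ}$, and up to logarithms it improves no further.

*Related work:* The lower bounds in [2]–[4] concern a single problem. The methods in [1], [2], [5] use the workers' histories within one run. The closest work is that of Kane, Diakonikolas, Xiao, and Liu [6], who bound the total squared error of a sequence of robust mean estimates against a stronger adversary than ours. The idea of charging faulty sources once across many tasks is theirs. Their bounds either lose a factor $\log T$ or use exponentially many sources. Applied to gradients, a squared-error bound also permits a bias of order $m^{-1/2}$ in each round, so it does not yield the rate $1/\sqrt{mT}$. Solution paths without faults are studied in [7], [8].

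Our attack is a sequential version of a known static fact: a contaminated Gaussian sample can imitate a clean, shifted one [9]. Our algorithm draws on overlapping candidate sets [10], implicit proximal steps [11], accelerated averaging [12], and the mixing of past weights [13]. Our choice of right-hand sides follows Dudley's approximation of convex bodies [14].

*Paper outline:* Section II gives the model and the algorithm. Section III states four lemmas, from which Section IV derives the results. Section V concludes, and the Appendix proves the lemmas.

*Notation:* We write $[n]=\{1,\dots,n\}$, $(\cdot)_+$ for the positive part, and $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$. The Bregman divergence of $\phi$ is $D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Logarithms are natural.

## II. Assumptions and algorithm

*Assumption 1 (Problem):* The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $W$ in some norm. A continuously differentiable, 1-strongly convex $\phi$ satisfies $D\le R^2$ on $\mathcal W\times\mathcal W$. The function $F$ is convex and $\beta$-smooth. Constraints are continuous, convex, and feasible.

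*Assumption 2 (Workers):* We have $1/m\le\alpha<1/2$. In round $t$, the master broadcasts one point $w_t\in\mathcal W$. Each honest worker returns the gradient of a fresh independent sample. This gradient is unbiased and lies within $V$ of $\nabla F(w_t)$ in the dual norm. A fixed set of at most $\alpha m$ workers may send arbitrary vectors, which can depend on everything except future randomness.

The master knows $\mathcal W$, $\phi$, the norm, and the constants above. It may be randomized, and its computation is unrestricted.

At the start of run $j$, the master receives constraints $g^j$, a length $n_j$, and a target $\epsilon_j>0$. After $n_j$ rounds it outputs $\hat w_j\in\mathcal W$. With $F_j^\star$ the optimal value under $g^j$, the error is

$$e_j:=\max\Big\{F(\hat w_j)-F_j^\star,\ \max_l g_l^j(\hat w_j)\Big\}.$$

The run is *missed* if $e_j>\epsilon_j$.

We state the algorithm for a slightly more general run, which minimizes $F+\psi$ over a compact convex set $\mathcal K\subseteq\mathcal W$. The function $\psi$ is known, continuous, and convex, and the error is the suboptimality of the output in $\mathcal K$. Problem (1) is the case $\psi=0$, $\mathcal K=\{w\in\mathcal W:g(w)\le0\}$.

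Let $q=\lfloor\alpha m\rfloor$, and let $\mathcal H$ be the family of subsets of $[m]$ of size $m-q$. Each candidate $H\in\mathcal H$ carries a weight $p_H$ and a proposal $u_H\in\mathcal K$. The states

$$X=(p_H,\ p_Hu_H)_{H\in\mathcal H},\qquad p\text{ a probability vector},$$

form a compact convex set $\mathcal X$. The mean proposal is $v=\sum_Hp_Hu_H$.

Two candidates are compared using only the workers that both trust. Let $\xi_t^{HH'}$ be the average of the round-$t$ messages from $H\cap H'$, and set

$$M_t(X,X'):=\sum_{H,H'}p_Hp'_{H'}\langle\xi_t^{HH'},u_H-u'_{H'}\rangle.$$

This form is bilinear and antisymmetric, whatever the messages are. We also define

$$\mathcal B(X,X'):=\frac1\lambda\mathrm{KL}(p\|p')+\frac1\eta\sum_Hp_HD(u_H,u'_H)+\frac2\eta D(v,v'),\qquad\nu^2:=\frac1{m-2q}-\frac1{m-q}.$$

Algorithm 1 is written for $W=V=1$. The general case follows by dividing the norm by $W$, the function $\phi$ by $W^2$, and all objective values by $VW$.

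---

**Algorithm 1** Learning with persistent weights

**Initialization:** $\pi_1$ is uniform on $\mathcal H$. For each run $j$, write $n=n_j$ and $\epsilon=\epsilon_j$, and proceed as follows.

1. Set $\eta=48R^2/(n\epsilon)$, $\lambda=\epsilon/(8\nu^2)$, $a_t=t/n$, and $A_t=\sum_{s\le t}a_s$.
2. Form $X_0$ with weights $\pi_j$ and any proposals in $\mathcal K$. Set $\bar v_0=v_0$.
3. **For** $t=1,\dots,n$:
   - broadcast $w_t=(A_{t-1}\bar v_{t-1}+a_tv_{t-1})/A_t$ and receive the messages;
   - find the fixed point
   $$X_t=\operatorname*{argmin}_{X\in\mathcal X}\ a_t\big[M_t(X,X_t)+\psi(v)\big]+\mathcal B(X,X_{t-1});\tag{2}$$
   - set $\bar v_t=(A_{t-1}\bar v_{t-1}+a_tv_t)/A_t$.
4. **Output** $\hat w_j=\bar v_n$.
5. Set $\pi_{j+1}=(1-\kappa_j)\pi_j+\kappa_jp_n$, where $\kappa_j=(j+1)^{-2}$.

---

## III. Preliminaries and basic analysis

All our hard instances are Euclidean. Their coordinates include a pair $(y,u)$, each of which lies in the unit ball $\mathbb B\subset\mathbb R^r$. The sample losses are the convex functions

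$$f(w;z)=F(w)+\langle z,(y,u)\rangle,\tag{3}$$

where $z\sim\mathcal N(0,\sigma^2I_{2r})$ is conditioned on $\|z\|_2\le1$, and $\sigma^2=1/(10r)$. Thus $V=1$. By a Chernoff bound, the conditioning removes probability at most $2^re^{-10r/4}\le e^{-r}$.

The first lemma says that a Byzantine minority can make it appear that all $m$ workers have shifted their gradients.

*Lemma 1 (Simulation):* Consider (3) over $T$ rounds, with $mTe^{-r/8}\le1/100$. Let $s_t$ be a function of $w_1,\dots,w_t$ with values in the $(y,u)$-coordinates. Suppose that every query sequence satisfies

$$\sum_{t\le T}\|s_t\|_2^2\le B:=\frac{\alpha^2}{4000r^2}.$$

In the *ideal experiment*, every worker returns $\nabla F(w_t)+s_t$ plus fresh, unconditioned $\mathcal N(0,\sigma^2I_{2r})$ noise. There is a randomized attack obeying Assumption 2 whose transcript, for every master, is within total variation distance $1/10$ of the ideal one.

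*Proof:* See Appendix A. ∎

For unit vectors $y_j,\theta_j\in\mathbb R^r$ and $\Delta_j\ge0$, define the convex function

$$P_j(y,u):=\frac{\Delta_j}2\Big(1-\langle\theta_j,u\rangle-16\big(1-\langle y_j,y\rangle\big)\Big)_+^2.$$

On $\mathbb B\times\mathbb B$, the expression being squared is at most 2. Hence

$$\|\nabla P_j\|_2\le33\Delta_j,\qquad\|\nabla_yP_j\|_2\le32\Delta_j.\tag{4}$$

Both $P_j$ and its gradient vanish outside *cap* $j$, the set where $\langle y_j,y\rangle>7/8$.

We call the centers $y_j$ *separated* if their pairwise inner products are at most $1/2$. The caps are then disjoint, because $\|y_j+y_l\|_2\le\sqrt3<7/4$. In that case $\sum_jP_j$ is $(257\max_j\Delta_j)$-smooth. We also use the spherical cap bound [15, Lemma 2.2]: for a uniform unit vector $\theta$ and fixed $u\in\mathbb B$,

$$\mathbb P(\langle\theta,u\rangle\ge1/2)\le e^{-r/8}.\tag{5}$$

We next turn to Algorithm 1. Fix $\delta\in(0,1)$, put $\ell_j=\log(2(j+1)^2/\delta)$, and define

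$$\epsilon_j^0:=\frac{96\beta R^2}{n_j^2}+20V\sqrt{\frac{R^2+W^2\ell_j}{(1-2\alpha)mn_j}}.$$

For $\alpha$ bounded away from $1/2$, this has the order of the fault-free accelerated mini-batch rate. Fix a candidate $H^\star$ that contains only honest workers. A missed run must raise its weight.

*Lemma 2 (Weight gain):* Let Assumptions 1 and 2 hold with $W=V=1$, and let $\epsilon_j\ge\epsilon_j^0$. Conditionally on earlier runs, with probability at least $1-2e^{-\ell_j}$,

$$\log\frac{p_{n_j,H^\star}}{\pi_{j,H^\star}}\ge\ell_j+\frac{n_j\epsilon_j(2e_j-\epsilon_j)}{32\nu^2}.$$

*Proof:* See Appendix B. ∎

The last two lemmas concern the constraints $g(w)\le b$, with optimal value $F^\star(b)$. Let $0<\epsilon\le\rho\le1$ and $N=(\rho/\epsilon)^{k/2}$. A point $w$ *solves* $b$ if $F(w)\le F^\star(b)+\epsilon$ and $g(w)\le b+\epsilon\mathbf 1$.

*Assumption 3 (Bounded multipliers):* Every $b\in[0,\rho]^k$ is feasible, and

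$$F(w)+\|(g(w)-b)_+\|_1\ge F^\star(b)\quad\text{for all }w\in\mathcal W.$$

By the minimax theorem, this inequality says that a Lagrange multiplier exists in $[0,1]^k$.

*Lemma 3 (Embedding):* Set all $\Delta_j$ equal to $\Delta=10(k+1)\epsilon$. Let

$$n_0=\max\big\{1,\big\lfloor\sqrt{\rho/(256k\Delta)}\big\rfloor\big\},\qquad N_0=n_0^k.$$

Given separated centers $y_1,\dots,y_{N_0}$, there are a Euclidean domain of diameter at most $4k$, linear functions $F_0$ and $g$, and disjoint cubes $Q_1,\dots,Q_{N_0}\subset[0,\rho]^k$ with the following properties.

(i) The cubes have equal volume and together cover at least half of the box.

(ii) For all $S\subseteq[N_0]$ and all unit vectors $\theta_j$, the objective $F_S=F_0+\sum_{j\in S}P_j$ satisfies Assumption 3.

(iii) For this objective, if $j\in S$ and $w$ solves some $b\in Q_j$, then $\langle\theta_j,u\rangle\ge1/2$.

*Proof:* See Appendix C. ∎

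*Lemma 4 (Interpolation with errors):* Fix $k$, and let Assumptions 1 and 3 hold. From $g$ one can construct $O(N)$ continuous convex penalties $\psi_c$ and a rule that turns points $w_c\in\mathcal W$ into a map $b\mapsto\hat w(b)$. If all but $s$ of the points $w_c$ minimize $F+\psi_c$ over $\mathcal W$ to within $\epsilon/2$, then the map solves all but a fraction $2\cdot6^ks/N$ of the box.

*Proof:* See Appendix D. ∎

## IV. Main results

We begin with the lower bound. Its instances also satisfy Assumptions 1–3 of [1].

*Theorem 5:* There is an absolute constant $c>0$ with the following property. Fix $m$, $\alpha\in[1/m,1/2)$, lengths $n_1,\dots,n_J$ with sum $T$, targets $\epsilon_j$, and a set $S\subseteq[J]$ such that

$$\sum_{j\in S}n_j\epsilon_j^2\le\frac{c\,\alpha^2}{\log^2(mT)}.\tag{6}$$

For every master, there are an instance and an attack obeying Assumptions 1 and 2 under which, with probability at least $4/5$, every run in $S$ is missed. The instance has one objective $F$, one linear constraint per run, Euclidean dimension $O(\log(mT))$, and $W,R,V,\beta\le3$.

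*Proof:* Let $r=\lceil8\log(100mT^2)\rceil$ and $\mathcal W=\mathbb B\times\mathbb B$. Draw all $y_j$ and $\theta_j$ independently and uniformly from the unit sphere. Put $\Delta_j=50\epsilon_j$ for $j\in S$ and $\Delta_j=0$ otherwise. Use (3) with

$$F=\sum_jP_j,\qquad g^j(y,u)=\frac{63}{64}-\langle y_j,y\rangle.$$

For small $c$, condition (6) gives $257\Delta_j\le1$ and $\epsilon_j\le1/320$ on $S$.

Suppose that the centers are separated. Then $F\ge0$ and $F(y_j,\theta_j)=0$, so $F_j^\star=0$. Let $j\in S$, and consider an output with violation at most $\epsilon_j$ and $\langle\theta_j,u\rangle<1/2$. The expression being squared in $P_j$ exceeds $1/2-1/4-16\epsilon_j\ge1/5$. Thus $F>\epsilon_j$ at this output. It follows that $\langle\theta_j,u\rangle<1/2$ always causes a miss.

During run $j$, set $s_t=-\nabla P_j(w_t)$. By (4) and (6), Lemma 1 applies to each realization of the instance when $c$ is small. In the ideal experiment, the messages of run $j$ have mean $\sum_{l\ne j}\nabla P_l(w_t)$.

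Compare this with a reference experiment that uses the same noise but has mean $\sum_{l<j}\nabla P_l(w_t)$. There, the master's view through run $j$ is independent of $\theta_j$ and of all later centers. By (5), each of the following events has probability at most $T^2e^{-r/8}\le1/100$:

- a query enters the cap of a later run;
- the centers are not separated;
- the output of some run $j$ has $\langle\theta_j,u\rangle\ge1/2$.

Outside the first event, the two experiments coincide. Under the attack, therefore, the centers are separated and all runs in $S$ are missed with probability at least $0.87$. By averaging, some separated instance and some fixed Byzantine set achieve this probability. ∎

The next theorem shows that (6) can be relaxed by at most logarithmic factors when $\alpha$ is bounded away from $1/2$.

*Theorem 6:* Let Assumptions 1 and 2 hold. Consider any finite or infinite sequence of runs, possibly chosen in response to earlier runs, with $\epsilon_j\ge\epsilon_j^0$. The outputs of Algorithm 1 are feasible, and with probability at least $1-\delta$,

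$$\sum_{j\text{ missed}}n_j\epsilon_j^2\le\sum_{j\text{ missed}}n_j\epsilon_je_j\le\frac{128V^2W^2}{1-2\alpha}\,\alpha^2\log\frac e\alpha.\tag{7}$$

*Proof:* Take $W=V=1$. Each output is a convex combination of points of $\mathcal K$, so it is feasible. Since $\sum_j2e^{-\ell_j}\le\delta$, the conclusion of Lemma 2 holds in all runs with probability at least $1-\delta$.

Every run multiplies $\pi_{j,H^\star}$ by at least $1-\kappa_j$, and $\prod_{j\ge1}(1-\kappa_j)=1/2$. Since $\kappa_je^{\ell_j}\ge1$, a missed run multiplies it by at least $\exp(n_j\epsilon_je_j/(32\nu^2))$. This weight starts at $1/\binom mq$ and never exceeds 1. Therefore

$$\sum_{j\text{ missed}}n_j\epsilon_je_j\le32\nu^2\log\Big(2\binom mq\Big)\le32\cdot\frac{2q}{(1-2\alpha)m^2}\cdot2q\log\frac{em}q.$$

The function $x^2\log(e/x)$ increases on $(0,1]$, which gives (7). ∎

*Corollary 7:* Under Assumptions 1 and 2, fix problem (1). There is an algorithm whose output after each round $T\ge2$ is feasible and, with probability at least $1-\delta$, has optimality gap

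$$O\left(\frac1{T^2}+\sqrt{\frac{\log(\log(4T)/\delta)}{(1-2\alpha)mT}}\right)$$

for all $T$ outside at most $\alpha^2m\log(e/\alpha)$ of the intervals $[2^{j+1}-2,\,2^{j+2}-2)$. The constant depends only on $W,R,V,\beta$.

*Proof:* Use $n_j=2^j$ and $\epsilon_j=\epsilon_j^0$, and report the output of the last completed run. That run has length at least $T/4$. Each missed run contributes at least $400V^2W^2/((1-2\alpha)m)$ to (7). ∎

This is consistent with the lower bound of [2], since the adversary can choose where an exceptional interval falls.

Theorem 5 reveals the constraints one at a time. We now let the master see a whole family in advance and allocate its queries freely. Let $T^\star$ be the least number of rounds after which some master outputs a measurable map that, with probability at least $9/10$, solves all but a fraction $\gamma$ of $[0,\rho]^k$. This must hold for every instance and attack obeying Assumptions 1–3 with $W,R,V,\beta\le4k$, in any dimension.

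*Theorem 8:* Fix $k$. Let $\epsilon$ be sufficiently small, $\epsilon\le\rho\le1$, $0\le\gamma\le1/10$, $1/m\le\alpha\le1/3$, and $m\le\epsilon^{-3/2}$. With the convention $1/0=\infty$,

$$T^\star=\tilde\Theta\left(\frac N{m\epsilon^2}+\frac{\alpha^2}{\epsilon^2}\min\Big\{N,\frac1\gamma\Big\}\right).$$

The notation hides constants depending on $k$ and powers of $\log(1/\epsilon)$. The lower bound holds with linear constraints in Euclidean dimension $O(\log(1/\epsilon))$.

*Proof:* For the lower bound, consider a successful master. We may assume that it uses $T\le N/\epsilon^2$ rounds. Take $N_0=\Theta(N)$ from Lemma 3 and

$$r=\lceil8\log(100mTN_0^2)\rceil=O(\log(1/\epsilon)).$$

Separated centers exist by (5). Fix them, draw the $\theta_j$ independently and uniformly, and use the noise (3).

*The Byzantine term.* Put $s=\lfloor4\gamma N_0\rfloor+1\le N_0$. Choose $G=\lfloor N_0/s\rfloor$ disjoint groups of $s$ indices, so that $G=\Omega(\min\{N,1/\gamma\})$.

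As a reference, run the master on $F_0$ with honest workers and unconditioned noise. Each query visits at most one cap. By Markov's inequality, some fixed group $S$ receives at most $10T/G$ visits with probability at least $0.9$.

The reference output is independent of the $\theta_j$. By (5), the expected fraction of $\bigcup_{j\in S}Q_j$ on which it meets the condition in Lemma 3(iii) is at most $0.01$. With probability at least $0.98$, the condition thus fails on at least half of this union. That half occupies a fraction at least $s/(4N_0)>\gamma$ of the box.

Now let the true objective be $F_S$. Set $s_t=-\sum_{j\in S}\nabla P_j(w_t)$ for the first $\lfloor10T/G\rfloor$ visits to the caps of $S$, and $s_t=0$ otherwise. The ideal experiment agrees with the reference unless this number of visits is exceeded. If $(33\Delta)^2\cdot10T/G\le B$, then Lemma 1 makes the master fail with probability at least $1-0.1-0.02-0.1$. Hence $T=\Omega(G\alpha^2/(r^2\epsilon^2))$.

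*The sampling term.* Take $F_{[N_0]}$ and no Byzantine workers, first with unconditioned noise. Let $t_j$ be the expected number of visits to cap $j$, so that $\sum_jt_j\le T$. Compare the joint law of the $\theta_l$ and the transcript with the law obtained by deleting $P_j$. By the chain rule and (4), their relative entropy is at most $m(33\Delta)^2t_j/(2\sigma^2)$.

After the deletion, the output is independent of $\theta_j$. We apply (5) and Pinsker's inequality, and add $0.01$ for conditioning the noise. Each $b\in Q_j$ is then solved with probability at most

$$0.02+\frac{33\Delta\sqrt{mt_j}}{2\sigma}.$$

If $T\le c'\sigma^2N_0/(m\Delta^2)$ for a small constant $c'$, the average of these bounds is at most $0.2$. The expected unsolved fraction of the box is then at least $0.4$. For a successful master it is at most $\gamma+0.1\le0.2$. Hence $T=\Omega(N/(rm\epsilon^2))$.

*The upper bound.* Apply Algorithm 1 to the $O(N)$ problems of Lemma 4, with target $\epsilon/2$, $\delta=1/10$, and common length

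$$n=\left\lceil C\Big(\epsilon^{-1/2}+\frac{\log(2N)}{m\epsilon^2}+\frac{\alpha^2\log(e/\alpha)}{\epsilon^2}\min\Big\{1,\frac1{\gamma N}\Big\}\Big)\right\rceil.$$

For large $C=C(k)$, Theorem 6 applies, and fewer than $\max\{1,\gamma N/(2\cdot6^k)\}$ runs are missed. Lemma 4 gives the required map. Finally, $m\le\epsilon^{-3/2}$ implies $\epsilon^{-1/2}\le1/(m\epsilon^2)$. ∎

*Remark 1:* Algorithm 1 serves to certify the sharpness of the lower bounds. It maintains $\binom mq$ candidates and optimizes exactly over $\mathcal K$, so it lacks the inexpensive iterations of [1]. We do not claim that the logarithms, or the number of exceptional intervals in Corollary 7, are optimal.

## V. Conclusion

For a fixed Byzantine set and $\alpha$ bounded away from $1/2$, the damage that faulty workers can do across many constrained problems has a fixed total. Defeating a run of length $n$ at an accuracy $\epsilon$ above the fault-free rate uses $n\epsilon^2$ of it, and the total is $\alpha^2$ up to logarithms. Whether a polynomial-time master can enforce this limit remains open.

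## Appendix

### A. Proof of Lemma 1

First suppose that honest noise is unconditioned. Before round 1, mark each worker independently as Byzantine with probability $\mu=\alpha/20$. For one worker, let $z_t$ be its message minus $\nabla F(w_t)$. The likelihood ratio of the ideal rule to the honest rule is

$$L_t=\exp\Big(\sum_{\tau\le t}\frac{\langle s_\tau,z_\tau\rangle-\|s_\tau\|_2^2/2}{\sigma^2}\Big),\qquad L_0=1.$$

Call a message sequence *regular* if $L_t>1-\mu$ for every $t$.

A Byzantine worker draws $z_t$ from the density proportional to $(L_t-1+\mu)_+$ times the honest density. Its sequence is therefore regular. Under the honest density, $L_t$ has conditional mean $L_{t-1}$, so the normalizing constant is at least $L_{t-1}-1+\mu$. Multiplying over rounds, its likelihood ratio on regular sequences is at most $(L_T-1+\mu)/\mu$.

Given the master's random seed, the queries are functions of earlier messages. The likelihood ratio of the transcript is thus a product over workers. After averaging over the independent marks, the factor of a regular worker is at most

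$$1-\mu+(L_T-1+\mu)=L_T.$$

So the attacked density is at most the ideal density wherever all workers are regular. Their total variation distance is at most the probability, under attack, that some honest worker is irregular.

Along every query sequence, $\sum_t\|s_t\|_2^2/\sigma^2\le\mu^2/r$. An irregular honest worker must therefore have $\sum_{\tau\le t}\langle s_\tau,z_\tau\rangle/\sigma^2\le-\mu/2$ for some $t$. By the exponential maximal inequality for conditionally Gaussian increments, this has probability at most $e^{-r/8}$. The union over workers has probability at most $0.01$.

Conditioning the honest noise changes the law by at most $mTe^{-r}\le0.01$. If more than $\alpha m$ workers are marked, cancel the attack. By Markov's inequality, this changes the law by at most $0.05$. The total is below $1/10$.

### B. Proof of Lemma 2

We drop the index $j$.

*The update.* The function $\mathcal B$ is the Bregman divergence of

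$$\frac1\lambda\sum_Hp_H\log p_H+\frac1\eta\sum_Hp_H\phi(u_H)+\frac2\eta\phi(v).$$

The middle term is a sum of perspectives of $\phi$, so this function is continuous and strictly convex on $\mathcal X$. The minimizer in (2) therefore depends continuously on the second argument of $M_t$. Brouwer's theorem gives a fixed point. Its weights are positive because entropy has infinite slope at zero. First-order optimality and antisymmetry give, for all $X\in\mathcal X$,

$$a_t[M_t(X_t,X)+\psi(v_t)-\psi(v)]\le\mathcal B(X,X_{t-1})-\mathcal B(X,X_t)-\mathcal B(X_t,X_{t-1}).\tag{8}$$

Adding (8) for two fixed points shows that the fixed point is unique.

*A pathwise bound.* Let $u^\star$ minimize $F+\psi$ on $\mathcal K$. Let $X^\star$ put all weight on $H^\star$, with proposal $u^\star$. Write

$$\xi_t^{HH^\star}=\nabla F(w_t)+\zeta_t+\omega_t^H,$$

where $\zeta_t$ is the average noise over $H^\star$. Both $\zeta_t$ and $\omega_t^H$ are linear combinations of honest noise vectors. Their squared coefficients sum, respectively, to

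$$\nu_0^2:=\frac1{m-q}\qquad\text{and}\qquad\frac1{|H\cap H^\star|}-\frac1{m-q}\le\nu^2.$$

No Byzantine message appears explicitly in

$$M_t(X_t,X^\star)=\langle\nabla F(w_t)+\zeta_t,v_t-u^\star\rangle+\sum_Hp_{t,H}\langle\omega_t^H,u_{t,H}-u^\star\rangle.\tag{9}$$

Let $E_t=(F+\psi)(\bar v_t)-(F+\psi)(u^\star)$. Since $\bar v_t-w_t=(a_t/A_t)(v_t-v_{t-1})$, smoothness and convexity give

$$A_tE_t-A_{t-1}E_{t-1}\le a_t[\langle\nabla F(w_t),v_t-u^\star\rangle+\psi(v_t)-\psi(u^\star)]+\frac{\beta a_t^2}{2A_t}\|v_t-v_{t-1}\|^2.\tag{10}$$

The last term is at most $D(v_t,v_{t-1})/\eta$, because $a_t^2/A_t\le2/n$ and $n^2\epsilon\ge96\beta R^2$. Define

$$\Gamma_{u'}(s)=\max_{u\in\mathcal K}\{\langle s,u^\star-u\rangle-D(u,u')/\eta\},$$

$$Y_t=\Gamma_{v_{t-1}}(a_t\zeta_t),\qquad Z_t=\frac1\lambda\log\sum_Hp_{t-1,H}\exp\big(\lambda\Gamma_{u_{t-1,H}}(a_t\omega_t^H)\big).$$

We combine (8)–(10) with $X=X^\star$. The term $-\mathcal B(X_t,X_{t-1})$ contains two copies of $-D(v_t,v_{t-1})/\eta$. One absorbs the last term of (10). The other combines with the $\zeta_t$ term to give at most $Y_t$.

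The remaining parts of $-\mathcal B(X_t,X_{t-1})$ combine with the $\omega_t^H$ terms to give at most $Z_t$. Here we use the inequality $\sum_Hp_Hx_H-\mathrm{KL}(p\|p')\le\log\sum_Hp'_He^{x_H}$. Summing over $t$, with $A_n\ge n/2$ and $e=E_n\ge0$, yields

$$\frac{ne}2\le\frac1\lambda\log\frac{p_{n,H^\star}}{p_{0,H^\star}}+\frac{3R^2}\eta+\sum_t(Y_t+Z_t).\tag{11}$$

*Concentration.* By duality between strong convexity and smoothness, $\Gamma_{u'}$ is $\eta$-smooth in the dual norm. Its gradient has norm at most 1, and $\Gamma_{u'}(0)=0$. For a centered random vector $z$ with $\|z\|_*\le1$, smoothness and Hoeffding's lemma give

$$\mathbb E\exp\big(\tau\Gamma_{u'}(s+cz)\big)\le\exp\big(\tau\Gamma_{u'}(s)+\tau(\eta+\tau)c^2/2\big),\qquad\tau>0.$$

Apply this to one honest worker at a time, and put $\lambda_0=\epsilon/(8\nu_0^2)$. Conditionally on earlier rounds,

$$\mathbb Ee^{\lambda_0Y_t}\le e^{\lambda_0(\eta+\lambda_0)\nu_0^2/2},\qquad\mathbb Ee^{\lambda Z_t}\le e^{\lambda(\eta+\lambda)\nu^2/2}.$$

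Since $\nu_0^2+\nu^2=1/(m-2q)$, two Chernoff bounds show that, with probability at least $1-2e^{-\ell}$,

$$\sum_t(Y_t+Z_t)+\frac\ell\lambda\le\frac{n\epsilon}8+\frac{24R^2+16\ell}{\epsilon(m-2q)}\le\frac{3n\epsilon}{16}.$$

The last step uses $\epsilon\ge\epsilon^0$. Substituting this bound and $3R^2/\eta=n\epsilon/16$ into (11) proves the lemma.

### C. Proof of Lemma 3

Divide $[0,\rho]^k$ into cubes of side $h=\rho/n_0$, with centers $c_j$. Let $Q_j$ be the concentric closed cube of side $(1-\frac1{2k})h$. Since $(1-\frac1{2k})^k\ge1/2$, claim (i) holds.

Let $\tau_j$ be the affine function tangent to $\|x-\rho\mathbf 1\|_2^2/(2\rho)$ at $c_j$. Its slopes lie in $[-1,0]$. For $x\in Q_l$ and $l\ne j$,

$$\tau_l(x)-\tau_j(x)=\frac{\|x-c_j\|_2^2-\|x-c_l\|_2^2}{2\rho}\ge\frac{h^2}{4k\rho}\ge64\Delta.\tag{12}$$

The domain consists of the points $w=(x,\tau,y,\chi,u)$ with

$$(x,\tau,y)\in\operatorname{conv}\bigcup_l\{(x',\tau_l(x'),y_l):x'\in Q_l\},\qquad\chi\in[0,\rho]^k,\qquad u\in\mathbb B.$$

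Its squared diameter is at most $k^2+2k+8\le16k^2$. Set $F_0(w)=\tau+\mathbf 1^T\chi$ and $g(w)=x-\chi$.

Replacing $\chi$ by $\max\{\chi,x-b\}$ makes any point feasible for $b$ and raises $F_S$ by exactly $\|(g(w)-b)_+\|_1$. This proves (ii).

For (iii), write $(x,\tau,y)$ as a convex combination that gives total weight $\omega$ to the $j$th piece. By (12),

$$\tau\ge\tau_j(x)+64\Delta(1-\omega),\qquad\|y-y_j\|_2\le2(1-\omega).$$

With (4), this gives $\tau+P_j(y,u)\ge\tau_j(x)+P_j(y_j,u)$. The slopes of $\tau_j$ also give

$$\tau_j(x)\ge\tau_j(b)-\mathbf 1^T\chi-\|(g(w)-b)_+\|_1.$$

Since every $P_l$ is nonnegative,

$$F_S(w)+\|(g(w)-b)_+\|_1\ge\tau_j(b)+P_j(y_j,u).$$

For $b\in Q_j$, the feasible point $(b,\tau_j(b),y_j,0,\theta_j)$ has value $\tau_j(b)$. Any point that solves $b$ therefore has $P_j(y_j,u)\le(k+1)\epsilon<\Delta/8$. This forces $\langle\theta_j,u\rangle\ge1/2$.

### D. Proof of Lemma 4

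Let $\Phi(w,b)=F(w)+2\|(g(w)-b)_+\|_1$, which is jointly convex. By Assumption 3, $w$ solves $b$ whenever $\Phi(w,b)\le F^\star(b)+\epsilon$.

Tile $\mathcal C=[-2\rho,\rho]^k$ by a grid of cubes of diameter at most $\sqrt{\rho\epsilon}$, using $O(N)$ vertices. For each vertex $c$, define

$$\psi_c(w)=\min_{b'\in\mathbb R^k}\Big\{2\|(g(w)-b')_+\|_1+\frac{\|b'-c\|_2^2}{2\rho}\Big\}.$$

Let $b_c$ be the minimizer at $w_c$. Then $b_c-c\in[0,2\rho]^k$. Call $c$ *good* if $w_c$ is $\epsilon/2$-optimal for $F+\psi_c$, and *bad* otherwise. Extend $w_c$ and $b_c$ to maps $w(x)$ and $b(x)$ on $\mathcal C$ by multilinear interpolation.

*The rule.* Accept a cube if the values $b_c$ at its vertices are pairwise within $3\sqrt{\rho\epsilon}$. Given $b$, find the lexicographically first $x$ in an accepted cube with $b(x)=b$, and return $w(x)$. If there is none, return a fixed point of $\mathcal W$.

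*Cubes with good vertices are accepted.* Let $\bar b_c$ minimize $\min_w\Phi(w,b')+\|b'-c\|_2^2/(2\rho)$ over $b'$. The map $c\mapsto\bar b_c$ is a proximal map, so it is nonexpansive. Strong convexity gives $\|b_c-\bar b_c\|_2\le\sqrt{\rho\epsilon}$ at good vertices. The triangle inequality proves the claim.

*Such cubes give correct answers.* Suppose that $b(x)=b$ in such a cube. Each of its vertices satisfies

$$\Phi(w_c,b_c)+\frac{\|b_c-c\|_2^2}{2\rho}\le F^\star(b)+\frac{\|b-c\|_2^2}{2\rho}+\frac\epsilon2.$$

Average these inequalities with the interpolation weights, under which $c$ has mean $x$ and variance at most $\rho\epsilon$. By convexity, the left side is at least $\Phi(w(x),b)+\|b-x\|_2^2/(2\rho)$. The right side is at most $F^\star(b)+\|b-x\|_2^2/(2\rho)+\epsilon$. Hence $w(x)$ solves $b$.

*Few right-hand sides remain.* For the analysis only, replace each bad $w_c$ by an exact minimizer, and let $\tilde b(\cdot)$ be the resulting interpolant. For $b\in[0,\rho]^k$, the continuous map $x\mapsto b-(\tilde b(x)-x)$ sends $\mathcal C$ into itself. By Brouwer's theorem, $\tilde b(x)=b$ for some $x$. If the cube of $x$ has no bad vertex, then $b(x)=b$ as well, and the rule finds some preimage.

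An unsolved $b$ must therefore lie in one of two kinds of sets:

- the image under $\tilde b$ of a cube with a bad vertex;
- the image under $b(\cdot)$ of an accepted cube with a bad vertex.

There are at most $2\cdot2^ks$ such sets. Each has diameter at most $3\sqrt{\rho\epsilon}$, and so covers a fraction at most $3^k/N$ of the box. This proves the lemma.
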